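\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newcommand{\INPUT}{\item[{\bf Input:}]}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\cc}{cc}
\DeclareMathOperator{\Capa}{Cap}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{The Importance of Variance for Learning to Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the learning to influence problem, an algorithm sees random seed sets and the sizes of the cascades they cause in an unknown undirected network, and must choose $k$ influential seeds. Balkanski, Immorlica, and Singer gave a constant factor approximation for networks made of disjoint, non-critical random communities. We ask which property of these communities is actually needed.

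We show that a bound on variance is enough. On every undirected network, a greedy rule based on first and second order marginal contributions is an $\Omega(1/\min\{\kappa,\sqrt k\})$-approximation, where $\kappa$ bounds the ratio of the second moment to the squared mean of the cascade of each optimal seed. This gives a constant factor with no community structure, and $\Omega(1/\sqrt k)$ with no assumption on the network. When some nodes cannot be seeded, a polynomial loss is unavoidable: polynomially many samples do not allow a ratio better than $O(1/\sqrt\kappa)$, for $\kappa$ up to $k^{2/3-\epsilon}$. For estimating the value of a given set, the factor $\kappa$ is tight for $\kappa$ up to $k^{1/2-\epsilon}$.
\end{abstract}

\section{Introduction}

Influence maximization asks for $k$ nodes of a social network that start as large a cascade as possible. When the network is known, the greedy algorithm is a $(1-1/e-\epsilon)$-approximation~\cite{KKT03}. Often all that is available is a record of past campaigns, listing who was seeded and how many people adopted. Optimizing from such data is hard in general. Even coverage functions admit no constant factor approximation from polynomially many samples~\cite{BRS17}.

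There are two ways around this barrier. One is to observe more. Constant factors are possible if samples list the covered elements~\cite{CSZZ20} or the nodes activated in the first step of each cascade~\cite{ZCSZ21}. The other is to restrict the function, by bounding its curvature~\cite{BRS16} or by assuming community structure. Balkanski, Immorlica, and Singer~\cite{BIS17} took this last route. Their algorithm, \textsc{COPS}, measures the overlap of two nodes with second order marginal contributions and keeps one node per community. It achieves a constant factor in the stochastic block model when the communities are disjoint and each is either tight (supercritical) or loose (subcritical).

\paragraph{What do communities provide?} This model has two separate features. The first is geometric: overlap is confined to the blocks of a partition, so pairwise tests reveal how a whole set of seeds overlaps. The second is statistical: since critical communities are excluded, the cascade of a single node has standard deviation at most a constant times its mean. The analysis of \textsc{COPS} is built on the partition. Would the second feature alone be enough, in a network of arbitrary shape?

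\paragraph{Main result.} We show that it is. Define the \emph{dispersion} of a node as the second moment of its cascade size divided by the square of the mean. From samples of expected size at most $k$, our algorithm obtains a fraction
\[
\Omega\!\left(\frac{1}{\min\{\kappa,\sqrt k\}}\right)
\]
of the influence of any $k$ nodes of dispersion at most $\kappa$ (Theorem~\ref{thm:main}). Nothing is assumed about the other nodes or about the undirected graph. The same algorithm recovers the constant factor of~\cite{BIS17} under their assumptions. For arbitrary undirected networks and samples that report only sizes, we know of no earlier guarantee in terms of $k$ beyond the ratio $1/k$ of the best single node.

We also show that dispersion is a real obstacle. The hard instances of~\cite{BRS17} correspond to directed bipartite networks in which only one side can be seeded, so they leave the undirected model open. We construct undirected networks of dispersion $O(\kappa)$ on which no algorithm with polynomially many samples beats $O(1/\sqrt\kappa)$. For large $\kappa$ this bound reaches $k^{-1/3+\epsilon}$ (Theorem~\ref{thm:lower}). For estimating the value of a given set, our upper and lower bounds match.

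Two gaps remain. For maximization, the exponent of $k$ is only located between $1/3$ and $1/2$. In addition, our hard networks contain nodes that cannot be seeded, whereas the algorithm works with or without such nodes. We do not decide whether a constant factor is always possible when every node can be seeded.

\subsection{Technical overview}

Marginal contributions of first and second order determine the best second moment lower bound on the influence of a set, which we call its \emph{capacity}. On trees, such bounds for connecting the root to a set are tight within a factor $2$ by a theorem of Lyons~\cite{Lyo92}. On general graphs, a rare cluster that contains many seeds can dominate the second moment. Our main step is to show that capacity nevertheless loses at most a factor $O(\min\{\kappa,\sqrt k\})$ (Theorem~\ref{thm:cap}).

The idea is that in an undirected network, a cluster that contains many valuable seeds also contains the nodes that make them valuable, and so it is large. To make this precise we use the inequality that Kozma and Nitzan~\cite{KN24} conjectured in their work on critical percolation. It was proved in 2026, and we need the linear form established in~\cite{Ope26}. That paper credits an earlier proof of the conjecture to a formalization reported by Leder; see also~\cite{BR26,Gou26}. The bound $\sqrt k$ also uses a three-point inequality of Gladkov~\cite{Gla24}. Both results are stated in Appendix~\ref{app:perc}.

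\paragraph{Influence process.} The network has a set $V$ of $n$ nodes. A random graph $G$ contains each undirected edge independently, with an arbitrary unknown probability. Its connected components are called \emph{clusters}, and $K_a$ is the cluster of $a$. A seed set $T$ influences the union $\cc(T)$ of the clusters it meets, and $f(T)=\E|\cc(T)|$. The function $f$ is monotone and subadditive.

\begin{definition}
Let $m_a=\E|K_a|$. The \emph{dispersion} of $a$ is $\kappa(a)=\E[|K_a|^2]/m_a^2$, and $\kappa(T)=\max_{a\in T}\kappa(a)$.
\end{definition}

\paragraph{Samples.} Seeds come from a set $N\subseteq V$ of \emph{candidates}. The model analyzed in~\cite{BIS17} is $N=V$, and their DBLP experiments restrict the solution to a subset of the nodes. A set $S\sim\D$ contains each $a\in N$ independently, with an unknown probability $p_a\in[p_{\min},1)$, where $p_{\min}\ge1/\poly(n)$. A sample is a pair $(S,|\cc(S)|)$, with $S$ and $G$ drawn independently and afresh. The goal is to maximize $f$ over sets of at most $k$ candidates. Our results also hold for samples $(S,f(S))$. Throughout, $S$ denotes a draw from $\D$, and
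\[
\beta=\E f(S),\qquad \bar f(T)=\E f(S\cup T)-\beta,\qquad \theta_a=\Pr[a\in\cc(S)].
\]
Thus $\bar f(T)\le f(T)\le\beta+\bar f(T)$.

\section{The Algorithm}

\textsc{COPS} discards a node when it has a large overlap with one earlier node. Without communities, a node can instead be made redundant by many small overlaps. Our algorithm, \textsc{OPG} (Overlap-Penalized Greedy), adds them up.

\subsection{Description of \textsc{OPG}}

For candidates $a$ and $b$, let
\[
u_a=\bar f(\{a\}),\qquad M_{ab}=u_a+u_b-\bar f(\{a,b\}),
\]
so that $M_{aa}=u_a$. In terms of the marginal contributions $v(a)$ and $v_b(a)$ of~\cite{BIS17}, we have $u_a=(1-p_a)v(a)$ and $M_{ab}=(1-p_a)(v(a)-v_b(a))$ for $a\neq b$. Hence $M_{ab}/u_a$ is the overlap tested by \textsc{COPS}.

\begin{algorithm}[H]
\caption{\textsc{OPG}, greedy selection with a penalty for total overlap.}
\begin{algorithmic}
\INPUT Samples, budget $k$.
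\STATE Compute nonnegative estimates $\tilde u_a$, $\tilde M_{ab}$, $\tilde p_a$, and set $A=\emptyset$.
\STATE The score of $a\in N\setminus A$ is $\tilde u_a-2\sum_{b\in A}\tilde M_{ab}$.
\STATE While $|A|<k$ and some score is positive, add a candidate of largest score to $A$.
\STATE If $A$ is empty, add any candidate to it.
\STATE Form $B$ by drawing $k$ candidates independently, with probabilities proportional to $\tilde p_a$.
\RETURN $A$ or $B$, each with probability $1/2$.
\end{algorithmic}
\end{algorithm}

The set $B$ imitates a sample, as in~\cite{BRS17,CSZZ20,ZCSZ21}. It covers the parts of the network that samples reach so often that their marginal contributions are small.

Call the estimates \emph{accurate} if all $\tilde u_a$ and $\tilde M_{ab}$ have additive error at most $\zeta=1/(24k^2)$ and $p_a/2\le\tilde p_a\le2p_a$ for all $a$. With $O(n^2k^4p_{\min}^{-2}\log(n/\delta))$ samples, they are accurate with probability at least $1-\delta$ (Appendix~\ref{app:est}).

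\subsection{From overlaps to capacity}

For a function $\phi$ of sets of nodes, write
\[
\av{\phi(K)}=\E\sum_{\text{clusters }K\,:\,K\cap S=\emptyset}\phi(K).
\]
For a vector $x$ indexed by some of the nodes, let $x(K)$ be the sum of its coordinates in $K$. Then
\begin{equation}\label{eq:rep}
\bar f(T)=\av{|K|\one_{K\cap T\ne\emptyset}},\qquad
u_a=\av{|K|\one_{a\in K}},\qquad
M_{ab}=\av{|K|\one_{a,b\in K}}.
\end{equation}
In particular $u\cdot x=\av{|K|x(K)}$ and $x^\top Mx=\av{|K|x(K)^2}$. The matrix $M$ is therefore positive semidefinite, and its entries are nonnegative.

\begin{definition}
The \emph{capacity} of $T\subseteq N$ is $\Capa(T)=\max\,(2u\cdot x-x^\top Mx)$, where the maximum is over vectors $x\ge0$ supported on $T$.
\end{definition}

Capacity is monotone in $T$. Since $2t-t^2\le\one_{t>0}$ for $t\geq0$, we have $\Capa(T)\le\bar f(T)$. Optimizing over multiples of a feasible $x$ with $u\cdot x>0$ gives
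\begin{equation}\label{eq:ratio}
\Capa(T)\ge\frac{(u\cdot x)^2}{x^\top Mx}.
\end{equation}
The greedy step finds a set whose influence is comparable to the largest capacity (proof in Appendix~\ref{app:alg}).

\begin{lemma}\label{lem:greedy}
Suppose the estimates are accurate. Then $f(A)\ge\Capa(T)/20$ for every $T\subseteq N$ with $|T|\le k$. If $\E|S|\le k$, then also $\E f(B)\ge\beta/5$.
\end{lemma}

\subsection{Sweeping influence onto the seeds}

To bound capacity from below, we divide the influence of $T$ among its nodes. The next lemma does so in such a way that, on average, a cluster holds no more of these shares than it holds nodes. This remains true when clusters are weighted by any nonnegative function that is increasing under inclusion. The lemma is a short consequence of the linear Kozma--Nitzan inequality (proof in Appendix~\ref{app:perc}).

\begin{lemma}\label{lem:sweep}
For every $T\subseteq V$ there are weights $w_a\ge0$, $a\in T$, such that $\sum_{a\in T}w_a(1-\theta_a)=\bar f(T)$ and
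\begin{equation}\label{eq:sweep}
\av{w(K)F(K)}\le\av{|K|F(K)}
\end{equation}
for every nonnegative increasing $F$. There are also weights $w^0_a\ge0$, $a\in T$, such that $\sum_{a\in T}w^0_a=f(T)$ and, for every such $F$,
\begin{equation}\label{eq:sweep0}
\sum_{b\in T}w^0_b\E F(K_b)\le\sum_{z\in V}\E F(K_z).
\end{equation}
\end{lemma}

Taking $F(K)=\Pr[S\cap K\ne\emptyset]$ in~\eqref{eq:sweep0} shows that a sample is a good substitute for seeds that it often reaches:
\begin{equation}\label{eq:often}
\text{if $\theta_a\ge t$ for all $a\in T$, then }\ \beta\ge t\,f(T).
\end{equation}

\section{Constant Approximation under Bounded Dispersion}

In this section we compare capacity with influence for seeds of small dispersion. We begin with a condition that extends the non-ubiquitous seed set assumption of~\cite{BIS17} to arbitrary networks, and then remove it. Say that $T$ is \emph{$\gamma$-exposed} if $u_a\ge\gamma m_a$ for all $a\in T$.

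\begin{lemma}\label{lem:exposed}
If a nonempty set $T\subseteq N$ is $\gamma$-exposed, where $\gamma>0$, then $\Capa(T)\ge\gamma^2f(T)/\kappa(T)$.
\end{lemma}
\begin{proof}
Let $\kappa=\kappa(T)$ and fix $a\in T$. Apply~\eqref{eq:sweep0} with $F(K)=|K|\one_{a\in K}$. Since $M_{ab}\le\E F(K_b)$, we get
\[
\sum_{b\in T}M_{ab}w^0_b\le\sum_{z\in V}\E\big[|K_a|\one_{z\in K_a}\big]=\E[|K_a|^2]\le\kappa m_a^2 .
\]
Set $x_a=w^0_a/m_a$, so that $u\cdot x\ge\gamma f(T)$. Using $1/(m_am_b)\le(m_a^{-2}+m_b^{-2})/2$ and the symmetry of $M$,
\[
x^\top Mx\le\sum_{a\in T}\frac{w^0_a}{m_a^2}\sum_{b\in T}M_{ab}w^0_b\le\kappa f(T).
\]
The lemma follows from~\eqref{eq:ratio}.
\end{proof}

A seed of small dispersion that is not exposed must often be reached by the samples.

\begin{lemma}\label{lem:kappa}
Every nonempty $T\subseteq N$ satisfies $f(T)\le4\kappa(T)\,(\beta+\Capa(T))$.
\end{lemma}
\begin{proof}
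Let $\kappa=\kappa(T)$ and $T_1=\{a\in T:u_a\ge m_a/2\}$. Lemma~\ref{lem:exposed} gives $f(T_1)\le4\kappa\Capa(T)$. For $a\in T\setminus T_1$, the Cauchy--Schwarz inequality gives
\[
m_a/2<m_a-u_a=\E\big[|K_a|\one_{a\in\cc(S)}\big]\le m_a\sqrt{\kappa\theta_a}.
\]
So $\theta_a\ge1/(4\kappa)$, and $f(T\setminus T_1)\le4\kappa\beta$ by~\eqref{eq:often}. Adding the two bounds proves the claim.
\end{proof}

\paragraph{The stochastic block model.} Consider disjoint Erd\H{o}s--R\'enyi communities $C$ with edge probabilities $p_C$, as in~\cite{BIS17}, and let $a\in C$. If $C$ is tight, meaning $p_C\ge(1+\epsilon)/|C|$, then $|K_a|\le|C|$ and the giant component gives $m_a=\Omega(|C|)$~\cite{ER60}. If $C$ is loose, meaning $p_C\le(1-\epsilon)/|C|$, then $|K_a|$ is dominated by the size of a subcritical branching process with bounded second moment. In both cases $\kappa(a)=O(1)$. The non-ubiquitous assumption $\Pr[S\cap C=\emptyset]\ge\epsilon$ makes every set $\epsilon$-exposed. Lemmas~\ref{lem:greedy} and~\ref{lem:exposed} therefore give a constant factor approximation in that setting.

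\section{Approximation for General Undirected Networks}

We now allow dispersion to be arbitrarily large, as it is in a critical community.

\paragraph{Overview of analysis.} Gladkov's inequality shows that two seeds with a large overlap are connected with noticeable probability. Lemma~\ref{lem:sweep} limits how many valuable seeds one node can be connected to. Combining the two bounds the denominator of~\eqref{eq:ratio}. Write
\[
\tau_{ab}=\Pr[b\in K_a],\qquad \tau'_{ab}=\av{\one_{a,b\in K}}.
\]

\begin{lemma}\label{lem:three}
For all $a,b\in N$, we have $M_{ab}\le\sqrt{8u_au_b}\,\big(\sqrt{\tau'_{ab}}+\sqrt{8\theta_a\theta_b}\big)$.
\end{lemma}
\begin{proof}
Condition on $Z=\cc(S)$. The edges inside $V\setminus Z$ keep their original independent law. Let $P_Z(\cdot)$ be the conditional probability that the listed nodes lie in one cluster outside $Z$. Deleting nodes only removes connections, so $P_Z(ab)\le\tau_{ab}$. By Lemma~\ref{lem:gladkov} and the Cauchy--Schwarz inequality,
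\[
M_{ab}=\E\sum_{z\in V}P_Z(abz)\le\sqrt{8\tau_{ab}}\;\E\sum_{z\in V}\sqrt{P_Z(az)P_Z(bz)}\le\sqrt{8\tau_{ab}u_au_b}.
\]
To bound $\tau_{ab}$, add a \emph{ghost} node joined to each candidate $z$ with probability $p_z$, and identify its neighbors with $S$. Let $\tau^+\ge\tau_{ab}$ be the probability that $a$ and $b$ are connected in the enlarged graph. Their common cluster either avoids the ghost or contains it. By Lemma~\ref{lem:gladkov} for $a$, $b$ and the ghost,
\[
\tau^+\le\tau'_{ab}+\sqrt{8\tau^+\theta_a\theta_b}\le\sqrt{\tau^+}\,\Big(\sqrt{\tau'_{ab}}+\sqrt{8\theta_a\theta_b}\Big).
\]
Hence $\sqrt{\tau_{ab}}\le\sqrt{\tau'_{ab}}+\sqrt{8\theta_a\theta_b}$.
\end{proof}

\begin{lemma}\label{lem:sqrt}
Every $T\subseteq N$ with $|T|\le k$ satisfies $f(T)\le12\sqrt k\,(\beta+\Capa(T))$.
\end{lemma}
\begin{proof}
Let $T_1=\{a\in T:\theta_a\le1/(2\sqrt k)\}$. By~\eqref{eq:often}, $f(T\setminus T_1)\le2\sqrt k\,\beta$, so we may assume that $T_1$ is nonempty. All sums below are over $T_1$. Take the weights $w$ of Lemma~\ref{lem:sweep} for $T_1$, and let $W=\sum_aw_a\ge\bar f(T_1)>0$. With $F(K)=\one_{a\in K}$, inequality~\eqref{eq:sweep} reads
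\begin{equation}\label{eq:tau}
\sum_bw_b\tau'_{ab}\le u_a .
\end{equation}
Since $\tau'_{aa}=1-\theta_a\ge1/2$, we have $u_a>0$ and $u_a\ge w_a/2$. Set $x_a=w_a/\sqrt{u_a}$ and $P=u\cdot x$. By convexity,
\begin{equation}\label{eq:P}
P=\sum_aw_a\sqrt{u_a}\ge\frac1{\sqrt2}\sum_aw_a^{3/2}\ge\frac{W^{3/2}}{\sqrt{2k}}.
\end{equation}
By~\eqref{eq:tau} and the Cauchy--Schwarz inequality, $\sum_bw_b\sqrt{\tau'_{ab}}\le\sqrt{Wu_a}$. Lemma~\ref{lem:three} and~\eqref{eq:P} now give
\[
x^\top Mx\le\sqrt8\sum_{a,b}w_aw_b\Big(\sqrt{\tau'_{ab}}+\sqrt{2/k}\Big)
\le\sqrt8\Big(P\sqrt W+W^2\sqrt{2/k}\Big)\le3P\sqrt{8W}.
\]
By~\eqref{eq:ratio} and~\eqref{eq:P}, $\Capa(T)\ge P/(3\sqrt{8W})\ge W/(12\sqrt k)$. Therefore
\[
f(T)\le f(T\setminus T_1)+\beta+\bar f(T_1)\le(2\sqrt k+1)\beta+12\sqrt k\Capa(T).\qedhere
\]
\end{proof}

Let $\rho(T)=\min\{4\kappa(T),12\sqrt k\}$. Lemmas~\ref{lem:kappa} and~\ref{lem:sqrt}, together with $\Capa(T)\le\bar f(T)\le f(T)$, give the following.

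\begin{theorem}\label{thm:cap}
In every undirected network, each $T\subseteq N$ with $1\le|T|\le k$ satisfies $f(T)\le\rho(T)(\beta+\Capa(T))$. Consequently,
\[
\beta+\Capa(T)\le\E f(S\cup T)\le(1+\rho(T))\,(\beta+\Capa(T)).
\]
\end{theorem}

Samples thus determine the value of adding $T$ to a random seed set, $\E f(S\cup T)$, within a factor $O(\rho(T))$. Our main result follows as well.

\begin{theorem}\label{thm:main}
On every undirected network, \textsc{OPG} runs in polynomial time and uses $O(n^2k^4p_{\min}^{-2}\log(n/\delta))$ samples. With probability at least $1-\delta$ over the samples, its output $\hat T$ satisfies the following for every $T\subseteq N$ with $1\le|T|\le k$.
\begin{enumerate}
\item[(a)] If $\E|S|\le k$, then $\displaystyle\E f(\hat T)\ge\frac{f(T)}{40\min\{4\kappa(T),12\sqrt k\}}$.
\item[(b)] If $T$ is $\gamma$-exposed, then $\displaystyle\E f(\hat T)\ge\frac{\gamma^2f(T)}{40\,\kappa(T)}$, whatever the size of the samples.
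\end{enumerate}
\end{theorem}
\begin{proof}
Assume the estimates are accurate. In case (a), Lemma~\ref{lem:greedy} gives $\E f(\hat T)\ge(\beta+\Capa(T))/40$, and we apply Theorem~\ref{thm:cap}. In case (b), it gives $\E f(\hat T)\ge\Capa(T)/40$, and we apply Lemma~\ref{lem:exposed}.
\end{proof}

\section{Lower Bounds for Large Dispersion}\label{sec:lower}

An algorithm could also use marginal contributions of higher order, or the whole distribution of cascade sizes. We show that this does not remove the polynomial loss. The bounds are information theoretic, and the samples have expected size $k$, as in the experiments of~\cite{BIS17}.

\begin{theorem}\label{thm:lower}
For all $\epsilon\in(0,1)$ and $c\ge1$ there is a constant $C$ such that the following holds for all large $k$, with $n=k^7$, $|N|=k^4$ and $p_a=k/|N|$ for all $a\in N$.
\begin{enumerate}
\item[(a)] For each positive integer $\ell\le k^{(1-\epsilon)/3}$ there is a family of undirected networks with $\kappa(N)\le C\ell^2$ such that every algorithm using $n^c$ samples obtains in expectation at most a $C/\ell$ fraction of the optimum on some network of the family.
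\item[(b)] For each positive integer $d\le k^{1-\epsilon}$ there are two undirected networks with $\kappa(N)\le C\sqrt d$ and a set $T$ of at most $k$ candidates such that $\E f(S\cup T)$ differs between them by a factor of at least $\sqrt d/C$, while the laws of $n^c$ samples are within total variation distance $1/k$.
\end{enumerate}
\end{theorem}

\paragraph{Overview of analysis.} Each good candidate has $w$ private followers. Every candidate, good or bad, also has a small chance of reaching a few large hubs, which all candidates share. We adjust the connections to the hubs so that they cancel the effect of the followers on the low moments of small cascades. Matching moments is a standard way to prove sample lower bounds (see, e.g.,~\cite{RRSS09}), and hiding a good group among bad ones follows~\cite{BRS17}. The difficulty here is that undirected edges let hubs merge through the candidates, and the cancellation must still be exact. The next lemma achieves this with a fixed point argument (proof in Appendix~\ref{app:lower}).

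\begin{lemma}\label{lem:gadget}
For every integer $R\ge1$ there is a constant $C$ with the following property. Let $d,\ell\ge1$ and $w\ge d\ell$ be integers, and put $L_0=w\sqrt{d\ell}$. There are undirected networks $H_0,\dots,H_\ell$, each with at most $Cwd\ell$ nodes, whose common candidates form groups $N_1,\dots,N_\ell$ of size $d$, such that:
\begin{enumerate}
\item[(i)] for each set $A$ of at most $R$ candidates and each $j\le R$, the moment $\E[|\cc(A)|^j]$ is the same in all the networks;
\item[(ii)] in $H_i$, every set $A$ of candidates satisfies $w|A\cap N_i|\le f(A)\le w|A\cap N_i|+CL_0$, where $N_0=\emptyset$;
\item[(iii)] $\E[|\cc(A)|^{R+1}]\le CL_0^{R+1}$ if $|A|\le R$, and every candidate has dispersion at most $C\sqrt{d\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $d=\ell^3$ for (a) and $\ell=1$ for (b). Fix $R$ with $\epsilon(R+1)>7c+1$; implicit constants may depend on $R$. Let $w=k^4$ and $h=\lfloor k/d\rfloor$, so that $h\ge k^\epsilon/2$ and $k/2\le hd\le k$.

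\emph{The networks.} For $\mathbf i\in\{0,\dots,\ell\}^h$, take disjoint copies of the gadgets $H_{i_1},\dots,H_{i_h}$. They contain at most $k^2$ candidates. Add dummy candidates until $|N|=k^4$, and join them into a clique by edges of probability $1$. Let $\sigma=\lceil hL_0\rceil$, and let $U$ be a sum of $R+1$ independent uniform variables on $\{0,\dots,\sigma-1\}$. Attach to the clique a path whose $i$th edge has probability $\Pr[U\ge i\mid U\ge i-1]$. The number of path nodes reached from the clique is then distributed as $U$. There are $O(k^6)$ nodes so far, and we add isolated ones until $n=k^7$.

The cluster of a dummy has size $O(\sigma)$ and expected size $\Omega(\sigma)$. Together with (iii), this gives $\kappa(N)=O(\sqrt{d\ell})$. Let $T_{\mathbf i}$ be the union of the groups selected by $\mathbf i$. By (ii), every $A\subseteq N$ satisfies
\begin{equation}\label{eq:value}
w|A\cap T_{\mathbf i}|\le f(A)\le w|A\cap T_{\mathbf i}|+O(hL_0).
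\end{equation}

\emph{The samples.} Except with probability $k^{-(R+1)}+e^{-k/2}$, the set $S$ contains a dummy and at most $R$ gadget candidates. Fix such an $S$. Up to an additive constant, the cascade size is $Y+U$, where $Y$ is the contribution of the gadgets and is independent of $U$. By (i) and the independence of the gadgets, the first $R$ moments of $Y$ do not depend on $\mathbf i$. In particular, neither does $f(S)$. By (iii), $\E[Y^{R+1}]=O(L_0^{R+1})$.

Let $\psi$ be the probability mass function of $U$, and write the unit shift of sequences as $1+\nabla$. Applying one factor $\nabla$ to each uniform summand gives $\|\nabla^{R+1}\psi\|_1\le(2/\sigma)^{R+1}$. For every integer $y\ge0$,
\[
(1+\nabla)^y=\sum_{j=0}^R\binom yj\nabla^j+\sum_{i=0}^{y-R-1}\binom{y-1-i}{R}(1+\nabla)^i\,\nabla^{R+1},
\]
and the coefficients in the second sum total $\binom y{R+1}$. So the law $\E(1+\nabla)^Y\psi$ of $Y+U$ is within $O((L_0/\sigma)^{R+1})=O(h^{-(R+1)})$ in $\ell_1$ of a sequence that does not depend on $\mathbf i$. By the choice of $R$, the laws of $n^c$ samples from any two of our networks are within total variation distance $1/k$.

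\emph{Part (a).} Choose $\mathbf i$ uniformly from $\{1,\dots,\ell\}^h$. The optimum is between $kw/2$ and $O(kw)$, and $hL_0\le kw/\ell$. If the algorithm is fed samples from network $\mathbf 0$, its output $A$ is independent of $\mathbf i$, so $\E|A\cap T_{\mathbf i}|\le k/\ell$. By~\eqref{eq:value}, its expected value in network $\mathbf i$ is $O(kw/\ell)$. Feeding it the true samples changes this by $O(kw)/k$. Averaging over $\mathbf i$ proves (a).

\emph{Part (b).} Compare $\mathbf i=(0,\dots,0)$ with $\mathbf i=(1,\dots,1)$, and let $T$ consist of all $hd$ gadget candidates. By~\eqref{eq:value}, $\E f(S\cup T)$ is $O(hw\sqrt d)$ in the first network and at least $hwd$ in the second.
\end{proof}

\appendix

\section{Percolation Inequalities}\label{app:perc}

We use two known results about finite undirected graphs whose edges are present independently, with arbitrary probabilities. In the first, $P(\cdot)$ is the probability that the listed nodes lie in one cluster.

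\begin{lemma}[{\cite[Theorem 1.1]{Gla24}}]\label{lem:gladkov}
For all nodes $a,b,z$, we have $P(abz)^2\le8P(ab)P(az)P(bz)$.
\end{lemma}

Gladkov states this for distinct nodes; it is immediate when two of them coincide.

\begin{lemma}[{\cite[Lemma 2.2 and the proof of Proposition 2.1]{Ope26}}]\label{lem:KN}
Suppose all edge probabilities are less than $1$, and let $x_1,\dots,x_t$ be distinct nodes. Let $E_j$ be the event that $K_{x_j}$ contains no $x_i$ with $i<j$, and put
\[
y^F_{ij}=\E\big[\one_{E_j}\one_{x_i\in K_{x_j}}F(K_{x_j})\big].
\]
There are $\lambda_1,\dots,\lambda_{t-1}\ge0$, with sum at most $1$, such that $y^F_{tj}\ge\sum_{i<t}\lambda_iy^F_{ij}$ for every $j$ and every nonnegative increasing $F$. Equality holds when $F\equiv1$ and $j<t$.
\end{lemma}

In the notation of~\cite{Ope26}, $\lambda_i=\Gamma_{ti}$, where $H^{-1}=I-\Gamma$. The lemma is the last row of the relations $H^{-1}v_j^F\ge0$, $H^{-1}h_j=e_j$ and $H^{-1}\one\ge0$ proved there.

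\begin{proof}[Proof of Lemma~\ref{lem:sweep}]
Add the ghost node from the proof of Lemma~\ref{lem:three}. The clusters that avoid the ghost are exactly the clusters of $G$ that avoid $S$. Assume first that all edge probabilities are less than $1$.

For $z\in V\setminus T$, apply Lemma~\ref{lem:KN} to the list consisting of the ghost, then the nodes of $T$, then $z$. Let $\lambda_b(z)$ be the coefficient of $b\in T$. For $j\ge2$ we have $y^F_{1j}=0$. For $i\ge2$, classifying the cluster of $x_i$ by its first listed node gives $\sum_{j\ge2}y^F_{ij}=\av{\one_{x_i\in K}F(K)}$. Summing the inequalities over $j\ge2$, and the equalities over $2\le j<t$, yields
\[
\av{\one_{z\in K}F(K)}\ge\sum_{b\in T}\lambda_b(z)\av{\one_{b\in K}F(K)},
\qquad
\av{\one_{z\in K}\one_{K\cap T\ne\emptyset}}=\sum_{b\in T}\lambda_b(z)(1-\theta_b).
\]
For $z\in T$, both statements hold with $\lambda_b(z)=\one_{b=z}$. Summing over $z\in V$ proves the first assertion, with $w_b=\sum_z\lambda_b(z)$.

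These weights lie in $[0,n]$, and all expectations are continuous in the edge probabilities. Edges of probability $1$ are therefore handled by approximating them and passing to a convergent subsequence of weights. The argument allows every $p_a$ to be $0$, and that case is the second assertion.
\end{proof}

\section{Estimates from Samples}\label{app:est}

Let $X\in[0,n]$ be the value reported with $S$. Since $\D$ is a product distribution, $S$ conditioned on containing a set $Q$ has the law of $S\cup Q$. Hence
\[
\bar f(Q)=\E[X\mid Q\subseteq S]-\E X.
\]
Each $u_a$ and $M_{ab}$ is thus a signed sum of at most four means $\E[X\mid Q\subseteq S]$ with $|Q|\le2$. We replace these by empirical means and round negative results up to $0$. We let $\tilde p_a$ be the fraction of samples that contain $a$.

Take $m=Cn^2k^4p_{\min}^{-2}\log(n/\delta)$ samples, for a large constant $C$. By Chernoff's bound, with probability at least $1-\delta/2$, each such $Q$ is contained in at least $mp_{\min}^2/2$ samples and each $\tilde p_a$ is within a factor $2$ of $p_a$. Given which samples contain $Q$, their values are independent. By Hoeffding's inequality and a union bound, all empirical means then have error at most $\zeta/4$, except with a further probability $\delta/2$. So the estimates are accurate.

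\section{Missing Analysis from Section 2}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
In the definition of $\Capa(T)$, coordinates with $u_a=0$ play no role and can be set to $0$. The maximum is then attained, because $x^\top Mx\ge\sum_au_ax_a^2$ for $x\geq0$. At a maximizer $x$, each positive coordinate satisfies $u_a=(Mx)_a\ge u_ax_a$. Hence $x_a\le1$, $\sum_ax_a\le k$, and $u\cdot x=x^\top Mx=\Capa(T)$.

Let $A'\subseteq A$ be the set chosen by the loop. Put $U=\sum_{a\in A'}u_a$, and let $O$ be the sum of $M_{ab}$ over unordered pairs of distinct nodes of $A'$. Since $t-\binom t2\le\one_{t>0}$ for integers $t\ge0$, \eqref{eq:rep} gives
\[
U-O\le\bar f(A')\le f(A).
\]
Every score is within $e=3k\zeta$ of the score computed from exact values. The exact scores of the chosen nodes, at the times they were chosen, sum to $U-2O$. Let $\lambda$ be the score of the last chosen node if $|A'|=k$, and let $\lambda=0$ otherwise. Scores only decrease, so
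\[
0\le k\lambda\le U-2O+ke,\qquad\text{and}\qquad u_a-2(M\one_{A'})_a\le\lambda+e\quad\text{for all }a\in N.
\]
For $a\in A'$, the last inequality holds because $M_{aa}=u_a$. It follows that
\[
\one_{A'}^\top M\one_{A'}=U+2O=4(U-O)-3(U-2O)\le4f(A)+3ke.
\]
Multiply the bound on $u_a-2(M\one_{A'})_a$ by $x_a$ and sum over $a$. As $M$ is positive semidefinite,
\begin{align*}
\Capa(T)&\le k(\lambda+e)+2x^\top M\one_{A'}\\
&\le f(A)+2ke+\tfrac12x^\top Mx+2\,\one_{A'}^\top M\one_{A'}
\;\le\;\tfrac12\Capa(T)+9f(A)+8ke.
\end{align*}
Since $8ke=1\le f(A)$, we get $\Capa(T)\le20f(A)$.

Now suppose $\sum_ap_a\le k$, and fix a set $K$. Each draw for $B$ lands in $K$ with probability at least $p(K)/(4k)$. Therefore
\[
\Pr[B\cap K\ne\emptyset]\ge1-\exp(-p(K)/4)\ge\tfrac15\min\{1,p(K)\}\ge\tfrac15\Pr[S\cap K\ne\emptyset].
\]
Weighting by $|K|$, summing over clusters and averaging over $G$ gives $\E f(B)\ge\beta/5$.
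\end{proof}

\section{Missing Analysis from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
We use a parameter $\eta\in(0,1/2)$, which is fixed in Step 4. Until then, implicit constants depend only on $R$, and in particular not on $\eta$. Set
\[
q=\sqrt{\eta/(d\ell)},\qquad L=\lceil w/(\eta^2q)\rceil .
\]

\emph{Step 1: hub parameters.} A law on $\{0,\dots,R\}$ is determined by its moments $\mu_1,\dots,\mu_R$, and the laws of full support give an open set of moment vectors. Consider the monomials $s^j\prod_i\mu_{r_i}$, where $1\le j\le R$ and $\{r_i\}$ is a possibly empty multiset of positive integers with sum at most $R$. They are linearly independent as functions of $s\in\{1,\dots,R\}$ and of a moment vector in this open set. Fix finitely many points $(s_t,\mu_{t,1},\dots,\mu_{t,R})$ on which they remain linearly independent, and put $\mu_{t,0}=1$. These choices depend only on $R$.

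\emph{Step 2: the networks.} For each $t$, the network $H_0$ has a hub $o_t$ and a clique of $s_tL$ further nodes. Clique edges have probability $1$, and a single edge of probability $\eta$ joins the clique to $o_t$. For each $t$ and each group $N_i$, a path of $R$ \emph{relays} hangs from $o_t$. Let $\Lambda_{t,i}$ be the number of these relays that are connected to $o_t$ along the path. Its law can be prescribed by choosing the edge probabilities, and we give it moments $\mu_{t,1},\dots,\mu_{t,R}$. Each candidate in $N_i$ is joined to each relay of that group with probability $q$.

The network $H_1(y)$ depends on parameters $y=(y_{t,r})$, $0\le r\le R$, and differs from $H_0$ in three ways.
\begin{itemize}
\item Each candidate in $N_1$ has $w-1$ private followers, attached with probability $1$.
\item The edge from $o_t$ to its clique has probability $\eta y_{t,0}$.
\item The law of $\Lambda_{t,1}$ has moments $y_{t,r}/y_{t,0}$, for $1\le r\le R$.
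\end{itemize}
We restrict $y$ to a closed ball around $\mu=(\mu_{t,r})$, depending only on $R$, on which $1/2\le y_{t,0}\le2$ and these laws have full support. The edge probabilities are continuous in $y$ on this ball.

\emph{Step 3: the moments to leading order.} For a nonempty set $A$ of at most $R$ candidates and a set function $\Psi$, let $D_A\Psi=\sum_{B\subseteq A}(-1)^{|B|+1}\Psi(B)$. Up to sign, this takes one finite difference in each element of $A$. If $\Psi(B)=\one_{B\cap K\ne\emptyset}$, then $D_A\Psi=\one_{A\subseteq K}$. For $1\le j\le R$, define
\[
\Phi_{A,j}=\frac{\E\big[D_A|\cc(\cdot)|^j\big]}{\eta L^jq^{|A|}} .
\]
Writing $r_i=|A\cap N_i|$, we claim that in $H_1(y)$,
\begin{equation}\label{eq:lead}
\Phi_{A,j}=\sum_ts_t^j\,y_{t,r_1}\prod_{i\ge2}\mu_{t,r_i}+O(\sqrt\eta),
\end{equation}
and that the same estimate holds in $H_0$ with $y=\mu$.

Call a candidate \emph{idle} if none of its edges to relays is present. Candidates fail to be idle independently, each with probability $O(q)$. Let $I$ be the set of idle candidates in $A$, and let $Z$ count the candidates outside $A$ that are not idle. Then $I$ and $Z$ are independent, and $Z$ is binomial with mean $O(d\ell q)=O(1/q)$. Thus
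\begin{equation}\label{eq:idle}
\Pr[|I|=i]=O(q^{|A|-i})\quad(i\le|A|),\qquad \E[(1+Z)^i]=O(q^{-i})\quad(i\le R+1).
\end{equation}
Let $\xi_t$ indicate that the edge from $o_t$ to its clique is present. Write
\[
|\cc(B)|=X(B)+Y(B),\qquad X(B)=\sum_ts_tL\,\xi_t\,\one_{o_t\in\cc(B)} .
\]
There are $O(\ell)=O(w)$ hubs and relays, so $Y(B)=O(w(1+Z))$ for $B\subseteq A$. We expand $(X+Y)^j$ and consider three kinds of terms.

First take a term $X^{j-b}Y^b$ with $b\ge1$. Adding an idle candidate to $B$ leaves $X$ unchanged and adds a fixed amount, at most $w$, to $Y$. So $D_A$ of this term vanishes if $|I|>b$, and otherwise it is $O(L^{j-b}w^b(1+Z)^{b-|I|})$. By~\eqref{eq:idle}, its expectation is
\[
O\big(L^{j-b}(w/q)^bq^{|A|}\big)=O\big(\eta^2L^jq^{|A|}\big).
\]
Next take a term of $X^j$ that involves two different hubs. Here $D_A$ vanishes unless $I=\emptyset$ and both clique edges are present. The expectation is again $O(\eta^2L^jq^{|A|})$.

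The remaining terms involve one hub each, and together they contribute
\[
\sum_t(s_tL)^j\,\eta y_{t,0}\,\Pr[A\subseteq K_{o_t}].
\]
Let $\mathcal E_t$ be the event that, for every $i$, each candidate in $A\cap N_i$ is adjacent in $G$ to one of the relays counted by $\Lambda_{t,i}$. This event implies $A\subseteq K_{o_t}$, and
\[
\Pr[\mathcal E_t]=\prod_i\E\big[(1-(1-q)^{\Lambda_{t,i}})^{r_i}\big]=q^{|A|}\Big(\prod_i\E[\Lambda_{t,i}^{r_i}]+O(q)\Big).
\]
If $A\subseteq K_{o_t}$ but $\mathcal E_t$ fails, then $I=\emptyset$ and some candidate is adjacent to two relays. This has probability $O(q^{|A|}(q+d\ell q^2))$, where the two terms cover that candidate being inside or outside $A$. Since $q\le\sqrt\eta$ and $d\ell q^2=\eta$, this proves~\eqref{eq:lead}.

\emph{Step 4: exact cancellation.} By symmetry, in both $H_0$ and $H_1(y)$ the number $\Phi_{A,j}$ depends only on $j$, on $r_1$, and on the multiset of positive $r_i$ with $i\ge2$. Keep one coordinate for each such type that occurs. This gives a vector $\Phi^0$ for $H_0$ and a continuous vector function $\Phi(y)$ for $H_1(y)$.

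The main term of~\eqref{eq:lead} is a linear map of $y$. Rows with different $r_1$ use disjoint variables, and rows with the same $r_1$ are linearly independent by Step 1. So this map has a right inverse $Q$. Its norm is $O(1)$, since for given $R$ only finitely many sets of types are possible. Choose a closed ball around $0$, with radius depending only on $R$, on which $\mu+Qz$ is an allowed value of $y$. By~\eqref{eq:lead}, the continuous map
\[
z\longmapsto z-\big(\Phi(\mu+Qz)-\Phi^0\big)
\]
takes values of norm $O(\sqrt\eta)$ on this ball. Fix $\eta=\eta(R)$ small enough that the ball is mapped into itself. Brouwer's theorem gives a fixed point, and hence a $y$ with $\Phi(y)=\Phi^0$.

Let $H_1=H_1(y)$, and obtain $H_i$ from it by exchanging the roles of $N_1$ and $N_i$. The numbers $\Phi_{A,j}$ determine the moments in (i) by M\"obius inversion, and $H_0$ is symmetric in the groups. This proves (i).

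\emph{Step 5: the remaining bounds.} Now that $\eta$ is a constant, $L=\Theta(L_0)$ and $1/q=\Theta(\sqrt{d\ell})$. Each network has $O(wd\ell)$ nodes.

In $H_i$, a set $A$ always influences the $w|A\cap N_i|$ nodes formed by $A\cap N_i$ and its followers. The other seeds, the hubs, the relays and the cliques total $O(L)$ nodes. Any further influenced node is a candidate that is not idle, or a follower of one. The expected number of these is $O(wd\ell q)=O(L)$. This proves (ii).

For $|A|\le R$ we have $|\cc(A)|=O(L+w(1+Z))$, so~\eqref{eq:idle} gives the moment bound in (iii). Finally, a candidate $a$ has $|K_a|\le w$ when it is idle. Hence $\E[|K_a|^2]=O(w^2+qL^2)=O(qL^2)$. It reaches a given clique with probability $\Omega(q)$, so $m_a=\Omega(qL)$. Therefore $\kappa(a)=O(1/q)=O(\sqrt{d\ell})$.
\end{proof}

\end{document}
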